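# Exact Densest k-Subgraphs in Polynomial Time on Scale-Free Random Graphs with Exponent Between 2 and 3

Claude

*Autonomous unpublished manuscript*

**Abstract**—The dense subgraph partition of Liu, Latecki and Yan solves the densest $k$-subgraph problem for the sizes in a graph-dependent critical set. We show that on standard scale-free random graphs the size can instead be prescribed in advance. Let the vertex weights be independent Pareto variables with degree exponent $\tau\in(2,3)$ and any fixed mean. On the Norros–Reittu multigraph, with parallel edges counted, a deterministic polynomial-time algorithm returns an exactly densest $k$-subgraph with high probability, for every $k=k(n)$. On the simple Chung–Lu graph the same holds whenever the ratio of $k$ to the clique number stays away from 1. The proof combines an exchange argument between consecutive Farey fractions with a subcriticality theorem: the vertices whose densities lie strictly between two such fractions induce no long path.

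**Index Terms**—Densest $k$-subgraph, dense subgraph partition, scale-free random graph, average-case complexity

## 1 Introduction

The densest $k$-subgraph problem (DkS) asks for $k$ vertices that span as many edges as possible. It contains the clique problem and is a basic formulation of cluster detection. Liu, Latecki and Yan [1] proved that their *dense subgraph partition* (DSP) solves DkS for all $k$ in a *critical $k$-set*. On each of ten large networks they found that this set contains at least a quarter of all sizes, and on two of them more than 90 percent.

This suggests that DkS is tractable on networks with heavy-tailed degrees. However, the critical sizes are chosen by the graph, and the difficulty could lie in the other sizes. We therefore study the following requirement:

**(R)** *On a standard random model of such networks, solve DkS exactly and efficiently for a size chosen in advance.*

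Here *exactly* means that not one edge is lost, and *efficiently* means polynomial time. No solution is planted.

### 1.1 Our Contributions

Fix $\tau\in(2,3)$ and $w_{\min}>0$. Give $n$ vertices independent weights with
$$P(W>w)=(w/w_{\min})^{1-\tau},\qquad w\ge w_{\min}.$$
Given the weights, pairs of distinct vertices are joined independently. In the *multigraph model* [2], the pair $uv$ receives a Poisson number of edges with mean $W_uW_v/n$, and all of them count. In the *simple model* [3], it receives one edge with probability $\min(1,W_uW_v/n)$. Put $k_0=w_{\min}^{\tau-1}n^{(3-\tau)/2}$. With high probability (w.h.p.), the simple model has clique number $(1+o(1))k_0$ [4].

**Theorem 1.** *For each $\tau\in(2,3)$ and $w_{\min}>0$ there is a deterministic polynomial-time algorithm, which sees only the graph and $k$, with the following properties.*

1. *In the multigraph model, for every sequence $1\le k(n)\le n$, it returns a densest $k$-subgraph w.h.p.*
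2. *In the simple model, the same holds for every sequence with $\liminf|k/k_0-1|>0$.*
3. *In both models, w.h.p. it is correct for all $k\ge n/\log^4n$ simultaneously.*

The proof has three parts. First, we give a deterministic reduction. When the DSP has enough small components, DkS reduces to the vertices whose densities lie strictly between two consecutive fractions of bounded denominator. Second, we show that these vertices induce only paths of logarithmic length. Roughly, dependence between marginal vertices has branching factor at most $\tau-2<1$. Third, for $k=O(k_0)$ we show that local search determines all but $O(\log n)$ vertices of the optimum.

## 2 Related Methods

Two lines of work are relevant.

**Exact and approximate methods for DkS.** On general graphs an $O(n^{1/4+\varepsilon})$-approximation is known [5], and almost-polynomial hardness follows from the exponential time hypothesis [6]. The first layer of DSP is Fujishige's lexicographically optimal base [7]. Nagano, Kawahara and Aihara [8] used this base to solve size-constrained problems at its breakpoints; see also [9]. The critical $k$-set [1] adds further sizes. All these results need an optimal $k$-set that also solves the Lagrangian relaxation. Fixing the variables far from a Lagrangian threshold is familiar from core algorithms for knapsack [10].

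**Optimization on random and power-law graphs.** Many problems remain NP-hard on worst-case power-law graphs [11]. Janson, Łuczak and Norros [4] find cliques of $(1-o(1))$ times the maximum size in power-law random graphs. Bläsius et al. [12] solve vertex cover exactly on hyperbolic random graphs. Hajek [13] and Anantharam and Salez [14] studied the limiting distribution of DSP densities in sparse random graphs. Recursion (3) below is theirs. The special role of $\tau<3$ for $k$-cores appears in [15], and our use of a concave scaling inequality follows Thompson's contraction principle [16].

To our knowledge, no earlier result meets (R) on these models. The limit theory of [14] determines Lagrangian values up to $o(n)$, which does not identify an exact optimum of a given size.

## 3 Basic Definitions

**Graph.** Graphs may have parallel edges and self-loops. We write $e(S)$ for the number of edges inside $S$, and $e(v,S)$ for the number from $v$ to $S\setminus\{v\}$. The DkS value is $\mathrm{opt}(k)$.

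**Load.** The function $g_t(S)=e(S)-t|S|$ is supermodular. Its maximizers, called *$t$-maximizers*, are closed under union and intersection. The *load* $\ell(v)$ is the conditional density of the DSP layer containing $v$. Equivalently, the smallest and largest $t$-maximizers are $V_{>t}=\{\ell>t\}$ and $V_{\ge t}=\{\ell\ge t\}$ for every $t$ [7], [8].

**Atom.** An *atom at level $t$* is a maximal set of vertices of load $t$ that no $t$-maximizer separates. A maximal chain of $t$-maximizers adds one atom at a time. Loads, atoms and such chains are computable by minimum cuts [17]. Atoms are connected, since the gains from nonadjacent sets add.

**Pivot.** The *pivot* $t^*$ is the $k$th largest load. Put $F(k)=t^*k+\max g_{t^*}$, so that $\mathrm{opt}(k)\le\lfloor F(k)\rfloor$.

**Reward.** As in [1], the *reward* $r(v)$ under an ordering counts the self-loops at $v$ and its edges to earlier vertices.

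**Lemma 1.** *For each $v$, some $u$ at or before $v$ has $\ell(u)\le\ell(v)$ and $r(u)\le\ell(v)$. Some $u'$ at or after $v$ has $r(u')\ge\ell(v)$.*

**Proof.** Let $t=\ell(v)$. Take the first vertex outside $V_{>t}$ and the last vertex of $V_{\ge t}$. Adding the former to $V_{>t}$, or deleting the latter from $V_{\ge t}$, cannot increase $g_t$. □

**Kernel.** Split the vertices into an *accepted* set $A$, an *undecided* set $U$, and the *rejected* rest. The *kernel* is $G[U]$ with $e(v,A)$ self-loops added at $v$. We call this number the *field* of $v$. The split is *faithful* if accepted loads exceed $t^*+1$ and rejected loads are below $t^*-1$. In that case, for $|t-t^*|\le1$, the $t$-maximizers of $G$ are exactly those of the kernel with $A$ added.

**Model parameters.** Let $f$ be the weight density, and let $\lambda(w,w')$ be the mean number of edges between vertices of weights $w,w'$. Put
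$$\beta=\tau-2,\qquad \rho=\frac{1+\beta}2,\qquad x(w)=\int_w^\infty uf(u)\,du\ \propto\ w^{-\beta},$$
$$w_k=w_{\min}(n/k)^{1/(\tau-1)},\qquad p=w_k^2/n,\qquad t_k=w_kx(w_k).$$
Then
$$p=(k_0/k)^{2/(\tau-1)},\qquad t_k=\frac{(\tau-1)kp}{\beta},\qquad \frac{nf(w_k)}{x(w_k)}=\frac\beta p. \tag{1}$$

**Tools.** The letters $c,C$ denote positive constants that may change between uses, and $[z]_a^b$ is $z$ clipped to $[a,b]$. We use Bernstein's inequality and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. By the latter, all tail counts of $M$ independent identically distributed variables are within $M^{2/3}$ of their means, except with probability $2e^{-2M^{1/3}}$.

We also use two facts about Poisson processes [18]. Removing a distinguished point leaves an independent copy of the process (Mecke's formula). If $X$ is compound Poisson with Lévy measure $\nu+u\nu'$, then
$$\frac d{du}P(X>s)=\int P(s-z<X\le s)\,\nu'(dz). \tag{2}$$

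## 4 Bands and Spares

Fix an integer $Q\ge2$. A *Farey pair* consists of consecutive reduced fractions $t_1=a/b<t_2=a'/b'$ among those with denominator at most $Q$. It satisfies $a'b-ab'=1$ and $b+b'>Q$.

**Definition 1.** *The **open band** of the pair is the subgraph induced by $\{t_1<\ell<t_2\}$. The **closed band** is induced by $\{t_1\le\ell\le t_2\}$. A **lower spare** is a component of the closed band with $b$ vertices, all of load $t_1$. An **upper spare** is a component with $b'$ vertices, all of load $t_2$.*

**Lemma 2.** *Let $V_{>t_2}\subseteq S\subseteq V_{\ge t_1}$, and let $m$ be an integer such that*
$$n_1=b'(e(S)-m)-a'(|S|-k)\ge0,\qquad n_2=b(e(S)-m)-a(|S|-k)\ge0.$$
*Adding $n_1$ lower spares disjoint from $S$ and deleting $n_2$ upper spares contained in $S$ gives a set with $k$ vertices and $m$ edges.*

**Proof.** Each component of a DSP layer has the conditional density of that layer. Spares have no other neighbors in the closed band. So each addition gains $b$ vertices and $a$ edges, and each deletion loses $b'$ vertices and $a'$ edges. Now use $a'b-ab'=1$. □

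**Theorem 2.** *Let $B\ge Q$ bound the sizes of the atoms at level $t^*$. Suppose that every Farey pair with $t_1\le t^*\le t_2$ has at least $4B$ spares of each kind, and that we are given a depth-first search forest of its open band of depth at most $L$. Then a densest $k$-subgraph can be found in $2^L$ times polynomial time.*

**Proof.** We use Lemma 2 in two ways. Suppose $|S|=k-r$ with $0\le r\le B$, and take $m=e(S)+\lfloor t_1r\rfloor$. Then $0\le n_2<b$ and $bn_1=r+b'n_2$, so $0\le n_1,n_2\le2B$. Call this *filling*. If $|S|=k+r$, take $m=e(S)-\lceil t_2r\rceil$. Then $0\le n_1<b'$ and $b'n_2=r+bn_1$, with the same bounds. Call this *trimming*.

*Case 1: $t^*$ has denominator at most $Q$.* Suppose that $k-|V_{>t^*}|$ is at most half the size of the layer at $t^*$. Use the pair with $t_1=t^*$ and reserve $2B$ lower spares. Without them, $V_{\ge t^*}$ is still a maximizer and has at least $k$ vertices. A maximal chain from $V_{>t^*}$ to this set contains a maximizer of size $k-r$ with $0\le r\le B$. Filling it gives $\lfloor F(k)\rfloor$ edges, which is optimal.

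In the other half of the layer, use the pair with $t_2=t^*$. Start the chain at $V_{>t^*}$ together with $2B$ upper spares, and trim.

*Case 2: $t_1<t^*<t_2$.* The denominator of $t^*$ is at most $B$. Hence $\gamma_1=bt^*-a$ and $\gamma_2=a'-b't^*$ are at least $1/B$. Filling and trimming the members of a maximal chain nearest to size $k$ gives
$$F(k)-\mathrm{opt}(k)\le1+B\min(\gamma_1,\gamma_2).$$

Let $S^*$ be optimal and put $S=(S^*\cup V_{\ge t_2})\cap V_{>t_1}$. By supermodularity the union does not decrease $g_{t_2}$. Since it adds vertices, it does not decrease $g_{t_1}$ either. Symmetrically, the intersection decreases neither function. Therefore $n_1,n_2\ge0$ in Lemma 2 with $m=\mathrm{opt}(k)$. Moreover
$$\gamma_1n_1+\gamma_2n_2=g_{t^*}(S)-g_{t^*}(S^*)\le F(k)-\mathrm{opt}(k),$$
so $n_1,n_2\le2B$.

Let $Z$ consist of the open band and all spares. By Lemma 2, some optimal $k$-set agrees with $V_{\ge t_2}$ outside $Z$. Every edge of the open band joins an ancestor to a descendant in the search forest. Dynamic programming over subsets of ancestors therefore finds the best subset of the band of each size. It remains to try all numbers of lower and upper spares. □

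## 5 The Band-and-Swap Algorithm

The constants $Q$ and $C_2$ come from Theorem 3 and depend only on $\tau$ and $w_{\min}$.

**Algorithm 1. Band-and-Swap**

1. **Input:** a graph $G$ without self-loops, and $k$.
2. Compute the loads, the pivot and the atoms.
3. If *band-solve()* succeeds, output its result.
4. Otherwise output the result of *swap-solve()*.

### 5.1 band-solve(): Exchange at the Pivot

Suppose $t^*<1$. The set $V_{\ge1}$ is the union of the components that are not trees, and a tree component with $s$ vertices has load $1-1/s$. Take $V_{\ge1}$ and then the trees in decreasing order of size, cutting the last one to a connected subtree. The result has more than $F(k)-1$ edges and is optimal.

Suppose $t^*\ge1$. Check the hypotheses of Theorem 2 with the least possible $B$ and with $L=C_2\log n$. If they hold, apply the theorem. Otherwise report failure. Any set this procedure returns is optimal.

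### 5.2 swap-solve(): Local Search and Enumeration

Let $S$ be the $k$ vertices of largest degree. While exchanging one member for one nonmember increases $e(S)$, make such an exchange. Then mark the $\lceil\log n\rceil$ members with smallest $e(v,S)$ and the $\lceil\log n\rceil$ nonmembers with largest $e(v,S)$, or all of them if there are fewer. Return the best $k$-set that agrees with $S$ on the unmarked vertices.

### 5.3 Complexity Analysis

There are at most $e(V)$ exchanges and $O(n^2)$ sets to enumerate, and $2^L=n^{O(1)}$. Thus the running time is polynomial on every input.

## 6 Bands of Stable Kernels

This section gives conditions under which a random kernel satisfies the hypotheses of Theorem 2. Asymptotics refer to $N\to\infty$.

### 6.1 Stable Kernels

A *random kernel of scale $N$* has $M$ vertices with independent identically distributed types $(\alpha,h)$. Here $\alpha>0$, and $h$ is the number of self-loops. Given the types, pairs receive independent Poisson or Bernoulli numbers of edges with means $\alpha\alpha'/N$. Let $\mu$ be $M/N$ times the law of a type. Fix $C_0\ge2$ and assume $\alpha,\,M/N\le D:=(\log N)^{C_0}$. Put $R_0=\lceil(\log\log N)^2\rceil$ and $R=R_0^2$.

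In the associated random tree, the children of a vertex of type $(\alpha,h)$ form a Poisson process of intensity $\alpha\alpha'\mu(d\alpha',dh')$. Define $\xi_0^+=1$, $\xi_0^-=0$, and
$$y_r^\pm(t)=1-t+h+\sum_{\text{children}}\xi_{r-1}^\pm(t),\qquad \xi_r^\pm(t)=[y_r^\pm(t)]_0^1. \tag{3}$$
For a function $Z$ of the tree write $\langle Z\rangle_i=\int\alpha^iE(Z\mid\alpha,h)\,d\mu$. Events are identified with their indicators.

The meaning of (3) is as follows. In a tree of depth $r$, fix which vertices at depth $r$ are selected, and optimize $g_t$ over the other nonroot vertices. Then
$$y_r^--1\ \le\ (\text{best value with the root})-(\text{best value without it})\ \le\ y_r^+-1. \tag{4}$$
This follows by induction from $\max(0,y)-\max(0,y-1)=[y]_0^1$.

**Definition 2.** *The kernel is **stable near** an integer $T$ if the following hold for $|t-T|\le4$, for $R_0\le r\le R$, and for both signs.*

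- **(S1)** $\langle\xi_r^+-\xi_r^-\rangle_1\le\rho^{r/2}$.
- **(S2)** $\langle|y_r^\pm|\le2\rangle_i\le C_0$ *for $i=1,2,3$.*
- **(S3)** *There is a function $\psi$, depending on $t$ but not on $r$ or the sign, with values in $[1,C_0]$ on $[0,1)$ and zero elsewhere, such that $\langle\psi(s-y_r^\pm)\rangle_2\le\rho\psi(s)$ for $0\le s<1$.*
- **(S4)** *With $z=\langle\xi_{R-1}^-=1\rangle_1$, every integer $j\ge0$ with $|j-T|\le4$ satisfies*
$$\int_{1/C_0\le\alpha\le C_0}P(h+\mathrm{Po}(\alpha z)=j)\,d\mu\ge1/C_0.$$

Give the steps of a walk the measures $\langle y_r^\pm\in\cdot\rangle_2$, with $t$ fixed and $R_0\le r\le R$. Iterating (S3) gives:

**(W)** A walk that starts in $[0,1)$ and subtracts $j$ steps stays in $[0,1)$ with total weight at most $C_0\rho^j$. By reflection, the same holds for a walk in $(0,1]$ that adds its steps.

**Theorem 3.** *There are constants $Q,C_2$, depending only on $\rho$ and $C_0$, with the following property. In a kernel stable near $T$, with probability $1-O(N^{-1/4})$, every Farey pair in $[T-2,T+2]$ with $t_2\ge1$ satisfies:*

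1. *its open band has no path with more than $C_2\log N$ vertices;*
2. *all atoms at levels in $[t_1,t_2]$ have at most $N^{2/3}$ vertices;*
3. *it has at least $N^{3/4}$ spares of each kind.*

### 6.2 Continuity in the Level

**Lemma 3.** *There is $C_1=C_1(\rho,C_0)$ such that, for $T-4\le t\le t'\le T+4$, both*
$$\langle\xi_{R-1}^+(t)-\xi_{R-1}^-(t')\rangle_1\quad\text{and}\quad\big\langle[y_R^+(t)]_{-2}^2-[y_R^-(t')]_{-2}^2\big\rangle_2$$
*are at most $C_1(t'-t)+o(1)$.*

**Proof.** By (S1), replacing the sign $-$ by $+$ costs at most $D^4\rho^{(R-1)/2}=o(1)$. The functions in (3) are continuous and piecewise linear in $t$. Let $r=R-1$. At irrational $t$, the derivative $-\partial_t\xi_r^+$ counts the downward paths from the root on which every $y$-value lies in $(0,1)$.

Apply Mecke's formula to such paths with $j$ edges. The bottom value has measure $\langle y_{r-j}^+\in\cdot\rangle_1$. Each vertex above it adds a step with a measure $\langle y_i^+\in\cdot\rangle_2$. If $r-j\ge R_0$, then (S2) and (W) bound the total weight by $C_0^2\rho^j$. The other values of $j$ together contribute at most $R_0D^{3R_0}C_0\rho^{r-R_0}=o(1)$. Hence $\langle-\partial_t\xi_{R-1}^+\rangle_1=O(1)$.

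One more application of Mecke's formula gives
$$\big\langle-\partial_t[y_R^+]_{-2}^2\big\rangle_2\le\langle|y_R^+|\le2\rangle_2+\big\langle-3\le y_R^+\le2\big\rangle_3\,\langle-\partial_t\xi_{R-1}^+\rangle_1 .$$
To bound the middle factor, extend (S2) to the interval $[-3,2]$. This costs only a constant, and we include it in (S2) from now on: **(S2) is required with $|y_r^\pm|\le3$**, which is the form verified in Section 7. The right side is then $O(1)$. Integrate both derivatives over $t$. □

### 6.3 Admissible Segments

Let $t_1=a/b\le t_2=a'/b'$ in $[T-2,T+2]$ be a Farey pair, or two equal fractions of denominator at most $Q$. A *step* is a pair $(\eta^+,\eta^-)=(y_R^+(t_1),y_R^-(t_2))$ with measure $\langle\cdot\rangle_2$. Note that $\eta^-\le\eta^+$. A sequence of steps is *admissible* if every interval $I$ of indices satisfies
$$\sum_I\eta^+>-1,\qquad\sum_I\eta^-<1. \tag{5}$$

**Lemma 4.** *There are constants $m,Q$ such that, for large $N$, the admissible sequences of length $m$ have total weight at most $1/2$.*

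**Proof.** An admissible step has either $|\eta^+|\le2$ or $[\eta^+]_{-2}^2-[\eta^-]_{-2}^2>1$. By (S2) and Lemma 3, admissible steps have total weight at most a constant $C$ independent of $m$ and $Q$.

Put $q=\min(b,b')$. Call a step *rough* if $\eta^+-\eta^-\ge1/(mq)$. For an admissible rough step the clipped difference is also at least $1/(mq)$. By Lemma 3 these steps have weight at most
$$mq\,C_1(t_2-t_1)+o(1)\le2C_1m/Q+o(1).$$
So the sequences containing one have weight at most $2C_1m^2C^{m-1}/Q+o(1)$.

Now consider an admissible sequence without rough steps. Suppose $q=b$. Its interval sums of $\eta^+$ are multiples of $1/b$ in $(-1,1+1/b)$, so they lie in $(-1,1]$. Split the walk of partial sums at its last minimum, and measure heights from that minimum. The earlier part, read backward, stays in $[0,1)$. The later part stays in $(0,1]$ from its first step on. By (W) and (S2), the total weight is at most $(m+1)C_0^3\rho^{m-1}$.

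Suppose instead $q=b'$. Then the interval sums of $\eta^-$ lie in $[-1,1)$. Split at the first minimum. The two half-open intervals exchange roles, but on the grid of multiples of $1/b'$ they are translates of each other. The same bound follows.

Choose $m$ to make this bound at most $1/4$, and then choose $Q$ large. □

### 6.4 Proof of Theorem 3

*Few cycles.* The expected number of subgraphs consisting of a tree on $s$ vertices and $j$ further edges is at most $M(eD^3)^s(s^2D^2/N)^j$. Hence an event $\mathcal E$ of probability $1-O(N^{-1})$ has two properties, self-loops being ignored. All degrees are at most $D^4$. Every connected subgraph on $s\le\log^2N$ vertices has cyclomatic number at most $4+s(\log\log N)^2/\log N$.

Consider a path $v_1,\dots,v_L$ with $L\le L_0:=\lceil3m\log_2N\rceil$. Delete its edges and take the ball of radius $R$ around each $v_i$. Call $i$ *clean* if its ball induces a tree and is disjoint from the other balls.

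An unclean index has a connected witness with at most $2R+1$ edges that contains $v_i$ and either a cycle or another path vertex. Take the union of these witnesses. A component with $j$ path vertices and cyclomatic number $z$ adds $j-1+z\ge j/2$ independent cycles when attached to the path. The resulting graph has at most $L(2R+2)$ vertices. So on $\mathcal E$ at most $u:=(\log\log N)^7$ indices are unclean.

*Band paths are admissible.* Suppose the path lies in the open band, and let $I$ be an interval of clean interior indices. Delete its vertices from $V_{>t_1}$ and reoptimize inside their balls. By (4), $g_{t_1}$ falls by at most
$$\sum_I(\eta^+-1)+|I|+1.$$
It falls strictly, because $V_{>t_1}$ is the smallest maximizer. Next add these vertices to $V_{\ge t_2}$ and reoptimize. Then $g_{t_2}$ changes by at least $\sum_I(\eta^--1)+|I|-1$, and the change is negative. This proves (5).

For a path inside an atom at level $t\in\{t_1,t_2\}$, the same argument proves (5) with both levels equal to $t$. The inequalities are strict because the modified sets separate $I$ from the ends of the path.

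*Counting paths.* On $\mathcal E$ the balls have $N^{o(1)}$ vertices in total. Consider prescribed disjoint typed trees of this total size. Each nonroot vertex has at most $M$ possible labels, and each edge has probability at most $\alpha\alpha'/N$. The probability that no outside vertex is adjacent to a tree vertex of depth below $R$ is
$$(1+N^{-1+o(1)})\exp\Big(-\langle1\rangle_1\sum\alpha_v\Big),$$
where the sum runs over those tree vertices. So the joint law of the clean balls is bounded by $1+o(1)$ times the law of independent trees.

The labels and edges of the path contribute a factor $N$, a factor $\alpha^2d\mu$ for each interior vertex, and a factor $\alpha\,d\mu$ for each end. Cut the interior into segments of length $m$. At least $L/m-u-3$ segments are entirely clean, and each contributes at most $1/2$ by Lemma 4. Each of the remaining $O(mu)$ vertices contributes at most $D^3$. There are $N^{o(1)}$ choices of the unclean set. Hence, on $\mathcal E$, the expected number of $L$-vertex paths of the kinds considered is at most $N^{1+o(1)}2^{-L/m}$.

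By Markov's inequality, with probability $1-O(N^{-1/4})$ there is no such path with $L_0$ vertices, and there are at most $N^{4/3}$ shorter ones. A connected set of size $s$ contains at least $s^2$ directed paths, counting single vertices. Since atoms are connected, statements 1 and 2 follow.

*Spares.* Let $t=a/b$ be either end of the pair. Then $t\ge1$ or $t=1-1/Q$. Define the nonnegative integers
$$j_1=\lfloor t\rfloor,\qquad j_i=\lfloor it\rfloor-\lfloor(i-1)t\rfloor-1\quad(2\le i\le b).$$
On a $b$-vertex path with $j_i$ self-loops at vertex $i$, every subpath has $g_t\le0$ and the whole path has $g_t=0$. So all its loads equal $t$.

Call a child *high* if $\xi_{R-1}^-(t+1)=1$, and *low* if $\xi_{R-1}^+(t-1)=0$. In a clean ball, (4) shows that high children have load at least $t+1$ and low children have load at most $t-1$. Since $y$ decreases in $t$ at rate at least 1, any other child has $\xi_{R-1}^+(t-2)=1$ and $\xi_{R-1}^-(t+2)=0$. By Lemma 3 the number of such children is Poisson with mean $O(\alpha)$. It is independent of the number of high children.

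Count the $b$-vertex paths with all indices clean, only high or low children, and $h+\#\{\text{high children}\}=j_i$ at vertex $i$. Each is a spare of load $t$. The balls around a bounded number of given vertices couple with independent trees, with error $N^{-1+o(1)}$. By (S4), the count therefore has mean at least $cN$. Two counted paths are disjoint or have the same vertex set, since they are components of the closed band. The same coupling thus bounds the variance by $N^{1+o(1)}$. Chebyshev's inequality gives statement 3. □

## 7 Application to Scale-Free Graphs

### 7.1 Two Estimates

**Lemma 5.** *Let $w=o(\sqrt n)$ and $wx(w)\ge\log^2n$. W.h.p. all vertices of weight at least $w$ have load at least $(1-o(1))wx(w)$. All vertices of weight at most $w$ have load at most $(1+o(1))wx(w)$.*

**Proof.** W.h.p., uniformly for $w'\le\sqrt n$, the number and the total weight of the vertices heavier than $w'$ are asymptotic to their means. Indeed, Chernoff's bound applies to all tail counts with mean at least $\sqrt{k_0}$, and the weight beyond that point is negligible by Markov's inequality.

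The vertices heavier than $\sqrt n$ induce minimum degree at least $k_0/2$. Adding any missing set $X$ of them to a maximizer gains at least $|X|k_0/4$ edges. So their loads are at least $k_0/4$, which is much larger than $wx(w)$.

Order the vertices by decreasing weight. At weight $w'\le\sqrt n$ the conditional mean reward lies between $cw'x(w')$ and $(1+o(1))w'x(w')$. It is asymptotic to $w'x(w')$ when $w'=O(w)$. Since $w'x(w')$ is proportional to $w'^{\,1-\beta}$, Bernstein's inequality and Lemma 1 finish the proof. □

For the next lemma, fix a set $A$ of vertices with known weights and an interval $J=[w',w'']$. Let $Z_w=e(v,A)+Y_w$, where $v$ is a new vertex of weight $w$ and $Y_w$ is an independent compound Poisson variable with Lévy measure $w\nu$ on $(0,1]$. Put $x_A=\sum_{u\in A}W_u/n$. For $0<\varepsilon\le1$, let $x_\varepsilon=x_A$ in the multigraph model. In the simple model, let $x_\varepsilon$ be the part of the sum with $w''W_u\le\varepsilon n$.

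**Lemma 6.** *For every real $s$,*
$$\int_JP(s-1<Z_w\le s)\,dw\le\frac{1+\varepsilon}{x_\varepsilon}. \tag{6}$$
*If $\nu$ is a mass $z$ at 1, $s$ is an integer and $\varepsilon<1$, then*
$$P(Z_{w''}>s)-P(Z_{w'}>s)\le\Big(\frac{x_A}{1-\varepsilon}+z\Big)\int_JP(Z_w=s)\,dw+\frac{2(x_A-x_\varepsilon)}{x_\varepsilon}. \tag{7}$$

**Proof.** Let $I=(s-1,s]$. Let $Z^u=Z$ in the multigraph model, and let $Z^u$ be $Z$ without the edge $uv$ in the simple model. Then $\partial_wP(Z_w>s)$ equals
$$\sum_{u\in A}\partial_w\lambda(w,W_u)\,P(Z_w^u\in I)$$
plus a nonnegative term from $Y$. In the setting of (7) that term is $zP(Z_w=s)$. For each $u$ counted in $x_\varepsilon$,
$$(1-\varepsilon)P(Z^u\in I)\le P(Z\in I)\le P(Z^u\in I)+\varepsilon P(Z^u\in I-1).$$
The right inequality gives $x_\varepsilon P(Z_w\in I)\le\partial_w[P(Z_w>s)+\varepsilon P(Z_w>s-1)]$, and (6) follows. For (7), integrate the derivative. Use the left inequality for the counted vertices, and apply (6) to $A\setminus\{u\}$ for the others. □

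### 7.2 Large k

**Proposition 1.** *W.h.p., band-solve() succeeds for all $k$ with $t_k\le\log^4n$.*

**Proof.** Define $\bar w$ by $\bar wx(\bar w)=\log^5n$, and put $\bar x=x(\bar w)$. Accept the vertices heavier than $\bar w$ and reject none. By Lemma 5, $t^*\le2\log^4n$ for all these $k$, and the split is faithful.

For an integer $1\le T\le3\log^4n$ put
$$w_*=T^{1/(1-\beta)},\qquad x_*=T/w_*,\qquad N=n/w_*^2,\qquad\alpha=W/w_*.$$
Given the accepted vertices, the kernel is a random kernel of scale $N$. We prove that it is stable near $T$. Theorems 3 and 2, with a union bound over $T$, then give the proposition.

Since $EW^{1+c}<\infty$, the accepted weight is $n(\bar x+O(n^{-c}))$ w.h.p. Poisson approximation shows that $\mu$ is within $n^{-c}$ in total variation of the measure $w_*^2f(w)\,dw$ on $[w_{\min},\bar w]$ with $h\sim\mathrm{Po}(w\bar x)$. Trees of depth $R$ have expected size $n^{o(1)}$. So using this measure changes the quantities in Definition 2 by $O(n^{-c})$, which the bounds below absorb.

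*Scaling.* For a positive nonincreasing $H$ on $[0,1)$, let $X_w$ be compound Poisson with jumps in $(0,1]$, where jumps exceeding $s$ have rate $wH(s)$. Define the order-preserving map
$$\Phi H(s)=\bar x+\int_{w_{\min}}^{\bar w}wf(w)P(1-t+X_w>s)\,dw.$$
Let $H_r^\pm$ be its iterates from $H_0^-=\bar x$ and $H_0^+=EW$. At weight $w$, the variable $y_{r+1}^\pm$ has the law of $1-t+X_w$ with $H=H_r^\pm$.

For $\Lambda\ge1$, substitute $u=\Lambda w$ and use $wf(w)\propto w^{-1-\beta}$. The range $\bar w<u\le\Lambda\bar w$ contributes at most $\Lambda^\beta(\bar x-x(\Lambda\bar w))=(\Lambda^\beta-1)\bar x$. Therefore
$$\Phi(\Lambda H)\le\Lambda^\beta\,\Phi H. \tag{8}$$

Take $\Lambda=EW/\bar x$, which is polylogarithmic. Then $H_r^-\le H_r^+\le\Lambda^{\beta^r}H_r^-$, and (S1) follows. The iterates converge monotonically to a common fixed point $H$, and $H_r^\pm=(1+o(1))H$ for $r\ge R_0-1$. Differentiating (8) at $\Lambda=1$ by (2) gives
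$$\langle H_{r-1}^\pm(s-y_r^\pm)\rangle_2\le\beta H_r^\pm(s),$$
where the functions are extended by zero. So (S3) holds with $\psi=H/\inf H$, once we show $H\asymp x_*$.

*Size of the fixed point.* Let $\Gamma_j$ be a sum of $j\ge1$ unit exponential variables. Then
$$\int wf(w)P(\mathrm{Po}(wz)\ge j)\,dw=E\,x\big(\max(w_{\min},\Gamma_j/z)\big)\asymp\min\big(1,(z/j)^\beta\big).$$
Counting only unit jumps, $z=H(1-)>0$ satisfies $z\ge c\min(1,(z/T)^\beta)$. Hence $z\ge cx_*$. Counting all jumps, $z=H(0)$ satisfies $z\le\bar x+C(z/T)^\beta$ for $T\ge6$. Hence $z\le Cx_*$, which is trivial for $T\le5$.

*Conditions (S2) and (S4).* In terms of $\alpha$, we have $d\mu\propto T\alpha^{-\tau}d\alpha$ on $\alpha\ge w_{\min}/w_*$. The variable $X_w$ lies stochastically between $\mathrm{Po}(c\alpha T)$ and $\mathrm{Po}(C\alpha T)$. By Poisson tail bounds, the values of $\alpha$ outside a fixed interval $[1/C,C]$ contribute $O(1)$ to $\langle|y_r^\pm|\le3\rangle_i$. Inside that interval, (6) applied to the unit jumps gives $\int P(|y_r^\pm|\le3)\,d\alpha=O(1/T)$. This proves (S2).

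In (S4), $h+\mathrm{Po}(\alpha z)$ is $\mathrm{Po}(\alpha z')$ with $z'=w_*H_{R-1}^-(1-)\asymp T$. The function $\alpha\mapsto z'P(\mathrm{Po}(\alpha z')=j)$ is the density of $\Gamma_{j+1}/z'$. So the integral is bounded below when $C_0$ is large. □

### 7.3 Narrowing the Undecided Set

For smaller $k$ we expose the graph in rounds. This process belongs only to the analysis. Assume $k\to\infty$ and $k=o(n)$, and in the simple model assume $p\le1-c$. Let $\delta\to0$ sufficiently slowly, and put $J=[(1-\delta)w_k,(1+\delta)w_k]$.

Initially $A_1$ consists of the vertices with weight above $J$, and $U_1$ of those with weight in $J$. At round $i$ put
$$M_i=|U_i|,\qquad k_i=k-|A_i|,\qquad h_i(v)=e(v,A_i).$$
The *history* consists of the sets $A_l,U_l$ for $l\le i$ and the weights in $A_i$. A *probe* is a new vertex with a Pareto weight and fresh edges to $A_i$. It *survives* if its weight is in $J$ and the earlier rounds would leave it undecided. Let $\pi_i$ be its survival probability, and let $P_i$ be its law given survival.

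Let $q_i(s)$ be the least integer $q$ with $M_iP_i(h_i>q)\le s$. Round $i$ accepts the vertices with $h_i>q_i(k_i-M_i/4)$ and rejects those with $h_i\le q_i(k_i+M_i/4)$. These thresholds depend only on the history. So, given the history, the vertices of $U_i$ are independent with law $P_i$, and the edges between them are unexposed.

We perform rounds while $M_i>M_{\min}$, where $M_{\min}\to\infty$ and $pM_{\min}\to\infty$. Vertices of $U_i$ are ranked by decreasing field.

**Lemma 7.** *W.h.p., uniformly over the rounds,*
$$M_{i+1}\sim M_i/2,\qquad k_i\sim M_i/2,\qquad M_i\sim n\pi_i.$$
*Newly decided vertices have rank at distance at least $(1/4-o(1))M_i$ from $k_i$. Ranks differing by $s$ have fields differing by at least $cps-o(pM_i)$.*

**Proof.** Initially $M_1\sim n\pi_1\sim2\delta(\tau-1)k$ and $k_1\sim M_1/2$. In (6) with $A=A_i$ and $\varepsilon=1$ we have $x_\varepsilon\ge ckw_k/n$. As long as $M_i\sim n\pi_i$, this gives
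$$M_iP_i(h_i=j)\le C/p=o(M_i)\quad\text{for all }j.$$
The DKW inequality now gives the statements about ranks and $k_{i+1}\sim M_i/4$. It also gives
$$M_{i+1}=M_i\pi_{i+1}/\pi_i+O(M_i^{2/3})\sim M_i/2.$$
The relative errors $M_i^{-1/3}$ and the failure probabilities both have sum $o(1)$. □

### 7.4 Intermediate k

**Proposition 2.** *If $t_k>\log^4n$ and $p\to0$, then band-solve() succeeds w.h.p.*

**Proof.** Put $N=1/p$, $\alpha=W/w_k$ and $K_i=pM_i/(2\beta)$. Then $K_1\sim\delta t_k$. Narrow while $K_i>\log^3N$. Let $c_i$ be a median of $h_i$ under $P_i$, and put $d_i=p|A_{i+1}\setminus A_i|=O(K_i)$.

*The fields stay flat.* We claim that, uniformly in $i$, the variable $(h_i-c_i)/K_i$ is asymptotically uniform on $[-1,1]$, and
$$M_iP_i(h_i+\mathrm{Po}(\alpha z)=j)=(\beta+o(1))N \tag{9}$$
for $0\le z\le3K_i$ and all integers $j$ with $|j-z-c_i|\le\rho K_i$.

For $i=1$, the mean of $h_1$ has derivative $(1+o(1))x(w_k)$ in the weight, and its variance is $O(t_k)=o(K_1^2)$. This gives uniformity.

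Put $\theta=(1-\rho)/100$. Assume for all $l<i$ that the thresholds of round $l$ are within $\theta K_l$ of $c_l\pm K_l/2$, and that $|c_{l+1}-c_l-d_l|\le\theta K_l$. We derive (9).

First ignore survival, except for the condition $W\in J$. Apply Lemma 6 with $\varepsilon=\sqrt p$, for which $x_\varepsilon\sim x_{A_i}\sim x(w_k)$. The extra Poisson rate $z/w_k$ is $o(x(w_k))$. At the two ends of $J$, the means of $h_i+\mathrm{Po}(\alpha z)$ are within $3\theta K_1$ of $c_i+z\pm K_1$. So the left side of (7) tends to 1. Thus (6), (7) and (1) give
$$nP(W\in J,\ h_i+\mathrm{Po}(\alpha z)=j)=(\beta+o(1))N.$$

Now restore survival. Suppose each increment $\zeta_l=h_{l+1}-h_l$ is within $\theta K_l$ of $d_l$, and the Poisson term is within $\theta K_i$ of $z$. Working backward from $j$ gives $|h_l-c_l|\le(\rho/2+7\theta)K_l$ for all $l<i$, so the probe survives. By (6), applied without the $l$th accepted batch, the event $\zeta_l=s$ contributes at most $O(N)\sup_{w\in J}P(\zeta_l=s\mid w)$. By Bernstein's inequality, the sum over $|s-d_l|>\theta K_l$ is $O(Ne^{-cK_l})$. The Poisson term is handled in the same way. The total loss is $o(N)$, and $M_i\sim n\pi_i$ gives (9).

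Since $\rho>1/2$, equation (9) with $z=0$ places the next thresholds at $c_i\pm(1/2+o(1))K_i$ and makes the retained fields asymptotically uniform between them. The next increment is $d_i+o(K_i)$ in probability. This gives uniformity at round $i+1$ and $c_{i+1}=c_i+d_i+o(K_i)$. The error in (9) used only the fixed tolerance $\theta$, so errors do not accumulate. The claim follows.

*The splits stay faithful.* The first split is faithful by Lemma 5. Order $U_i$ by rank. Except with probability $2M_ie^{-c\sqrt{K_i}}$, the vertex of rank $s$ has kernel reward $h_i+ps+o(K_i)$, for all $s$. These probabilities have sum $o(1)$. By uniformity and DKW, this reward is $\varphi(h_i)+o(K_i)$, where
$$\varphi(h)=h+\beta\,[c_i+K_i-h]_0^{2K_i}.$$
The function $\varphi$ has slope at least $1-\beta$. By Lemma 1, every kernel load is $\varphi(h_i)+o(K_i)$. In particular
$$t^*=c_i+\beta K_i+o(K_i). \tag{10}$$
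Newly decided vertices have kernel loads on the correct side of $t^*$, at distance at least $((1-\beta)/2-o(1))K_i$. So the next split is faithful.

*The last kernel is stable.* Drop the index $i$. We have $M/N=O(\log^3N)$ and $\alpha=1+o(1)$. By (6), for every $Y_w$ as in Lemma 6, every $s$, and $l=1,2,3$,
$$\int\alpha^lP(s-1<h+Y_w\le s)\,d\mu\le\beta+o(1). \tag{11}$$
This gives (S2), and it gives (S3) with $\psi=1$ on $[0,1)$.

For (S1), put $H_r^\pm(s)=\langle\xi_r^\pm>s\rangle_1$. Interpolate linearly between the two Lévy measures with these tails. By (2) and (11),
$$\sup(H_{r+1}^+-H_{r+1}^-)\le\rho\sup(H_r^+-H_r^-).$$
Thus $\langle\xi_r^+-\xi_r^-\rangle_1\le D^2\rho^r$, which gives (S1).

In (S4) we have $0\le z\le(2\beta+o(1))K$. So (9) gives (S4) for every integer $T$ with $|T-c_i-\beta K|\le(\rho-\beta)K/2$, where $c_i$ is the last median. Apply Theorem 3 to these $O(\log^3N)$ integers. By (10), one of them is within 1 of $t^*$. The hypotheses of Theorem 2 therefore hold in $G$. □

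### 7.5 Small k

**Proposition 3.** *Suppose $p$ is bounded away from 0, and in the simple model also from 1. Then swap-solve() returns a densest $k$-subgraph w.h.p.*

**Proof.** Assume $k\ge2$. Constants in this proof may depend on the bounds on $p$. By Bernstein's inequality, a weight ratio of at least $1+n^{-c}$ forces the heavier of two vertices to have larger degree. This holds whenever the heavier weight is at least $c\sqrt n$ and, in the simple model, the lighter is at most $2\sqrt n$.

In the simple model with $p\ge1+c$, the initial set therefore has all weights above $\sqrt n$ and is a clique. So assume $p\le1-c$ in that model. Let $S$ be the result of the exchanges and let $S^*$ be optimal. Neither set has an improving exchange.

*Step 1: both sets are close to the heaviest vertices.* Let $S_0$ be the $k$ heaviest vertices, and let $\bar e$ be the mean of $e$ given the weights. We have $kp\ge n^c$. Bernstein's inequality and a union bound over $n^k$ sets give $|e(X)-\bar e(X)|\le n^{-c}k^2p$ for all $k$-sets $X$. The initial set has $\bar e\ge(1-3n^{-c})\bar e(S_0)$. Hence, for $X\in\{S,S^*\}$,
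$$\bar e(S_0)-\bar e(X)\le n^{-c}k^2p. \tag{12}$$
If $k$ is bounded, then w.h.p. every $X\ne S_0$ has deficit at least $pn^{-o(1)}$. So $S=S^*=S_0$. Assume now that $k\to\infty$.

Let $s=|X\setminus S_0|$. Tail counts of weights above $w_{3k}$ are within $k^{0.6}$ of their means w.h.p. So if $s\ge k^{2/3}$, half of $X\setminus S_0$ is lighter than the $k$th largest weight by at least $cw_ks/k$. A constant fraction of $S_0$ has weight at most $(1+c)w_k$, where $\lambda$ is not truncated. Matching $X\setminus S_0$ with $S_0\setminus X$ and comparing pairs shows that the deficit in (12) is at least $cps^2$. Therefore $s\le k^{2/3}+kn^{-c}$. In particular $s=o(k)$ and $s\log n=o(kp)$.

Put $\bar h(w)=\sum_{u\in S_0}\lambda(w,W_u)$. W.h.p. each multiplicity is at most $2\lambda+C\log n$, and any $o(k)$ vertices have total weight $o(kw_k)$. It follows that
$$e(v,X)=\bar h(W_v)+o(kp)\quad\text{whenever }W_v\le2w_k.$$
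By stochastic domination, heavier vertices have $e(v,X)\ge\bar h(2w_k)-o(kp)$. Both estimates remain true after one vertex is deleted from $X$.

The function $\bar h$ has slope at least $ckp/w_k$ up to $(1+c)w_k$. Since $X$ has no improving exchange, every vertex of $X\triangle S_0$ has weight $(1+o(1))w_k$. If $\delta\to0$ slowly enough, the following thus holds for $i=1$.

**(P$_i$)** Accepted vertices lie in $S\cap S^*$, and rejected vertices lie outside $S\cup S^*$. For each $z\in S\triangle S^*$, accepted vertices $v$ have $e(v,S)>e(z,S)$, and rejected vertices have $e(v,S)<e(z,S)$.

*Step 2: narrowing preserves (P$_i$).* Take $M_{\min}=\log n$. Write $U=U_i$ and $M=M_i$, and let $Y_0$ be the first $k_i$ vertices of $U$ by rank. The edges inside $U$ are unexposed and have means $(1+o(1))p$. Bernstein's inequality gives
$$\sum_{v\in Y}e(v,Y')=p|Y||Y'|+o(pM^2)\quad\text{for all }Y,Y'\subseteq U, \tag{13}$$
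$$e(v,Y)=pk_i+o(pM)\quad\text{for all }v\in U,\ Y\subseteq U\text{ with }|Y\triangle Y_0|=o(M). \tag{14}$$
The union bounds are over $4^M$ and $e^{o(M)}$ choices. With slowly vanishing tolerances, the failure probability is at most $e^{-\sqrt M}$, and the sum over all rounds is $o(1)$.

Let $Y$ be $S\cap U$ or $S^*\cap U$, and put $s=|Y\setminus Y_0|$. For $v\in Y_0\setminus Y$ and $u\in Y\setminus Y_0$, the absence of an improving exchange means
$$h_i(v)+e(v,Y\setminus\{u\})\le h_i(u)+e(u,Y). \tag{15}$$
Average (15) over these pairs. Their mean rank difference is at least $s$. Lemma 7 and (13) give $cps\le o(pM)+o(pM^2)/s$, so $s=o(M)$.

Now (14) and (15) give $h_i(v)-h_i(u)\le o(pM)$ for each pair. By Lemma 7, all vertices of $Y\triangle Y_0$ have rank $k_i+o(M)$. Newly decided vertices have fields at distance at least $cpM$ from the fields at these ranks. Together with (14), this proves (P$_{i+1}$).

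*Step 3: enumeration.* At the end, at most $\log n$ vertices are undecided. Let $z\in S\setminus S^*$. Every $v\in S$ with $e(v,S)\le e(z,S)$ is undecided, so $z$ is marked. The same argument applies to $z\in S^*\setminus S$. Hence the enumeration includes $S^*$. □

### 7.6 Proof of Theorem 1

Every subsequence has a further subsequence on which one of the following holds: $t_k\le\log^4n$; or $t_k>\log^4n$ and $p\to0$; or $p$ is bounded away from 0. By (1), the assumption of part 2 keeps $p$ away from 1. Propositions 1, 2 and 3 cover the three cases, and *band-solve()* never returns a wrong answer. This proves parts 1 and 2.

Finally, $t_k$ is proportional to $(n/k)^{(3-\tau)/(\tau-1)}$, and this exponent is below 1. So $k\ge n/\log^4n$ implies $t_k\le\log^4n$ for large $n$. Part 3 follows from Proposition 1. □

## 8 Strengths and Limitations

The algorithm does not need the hidden weights, and it works at every constant average degree. When $k/k_0\to\infty$, its output is w.h.p. certified, because the hypotheses of Theorem 2 are checked on the input. That theorem is deterministic and can be tried on any network.

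There are four limitations. In the simple model we do not treat $k\sim k_0$, a range that includes finding an exactly maximum clique. For $k<n/\log^4n$, Theorem 1 concerns each prescribed $k$ and not all of them at once. The exponent of the running time depends on $\tau$ and $w_{\min}$, and the proof gives no practical value for it. Finally, we assume exact Pareto weights and claim nothing for $\tau\ge3$, where (8) no longer gives a contraction.

## 9 Conclusion

The critical $k$-set shows that DSP solves DkS at many sizes selected by the graph. On Pareto random graphs with exponent between 2 and 3, a prescribed size can also be solved exactly in polynomial time with high probability. This holds for every size in the multigraph model, and for every size whose ratio to the clique number stays away from 1 in the simple model.

## References

[1] H. Liu, L. J. Latecki, and S. Yan, "Dense subgraph partition of positive hypergraphs," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, no. 3, pp. 541–554, 2015.

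[2] I. Norros and H. Reittu, "On a conditionally Poissonian graph process," *Adv. Appl. Probab.*, vol. 38, pp. 59–75, 2006.

[3] F. Chung and L. Lu, "Connected components in random graphs with given expected degree sequences," *Ann. Comb.*, vol. 6, pp. 125–145, 2002.

[4] S. Janson, T. Łuczak, and I. Norros, "Large cliques in a power-law random graph," *J. Appl. Probab.*, vol. 47, 2010; arXiv:0905.0561.

[5] A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige, and A. Vijayaraghavan, "Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph," in *Proc. STOC*, 2010.

[6] P. Manurangsi, "Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph," in *Proc. STOC*, 2017.

[7] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, pp. 186–196, 1980.

[8] K. Nagano, Y. Kawahara, and K. Aihara, "Size-constrained submodular minimization through minimum norm base," in *Proc. ICML*, 2011.

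[9] Y. Kawase and A. Miyauchi, "The densest subgraph problem with a convex/concave size function," arXiv:1703.03603, 2017.

[10] E. Balas and E. Zemel, "An algorithm for large zero-one knapsack problems," *Oper. Res.*, vol. 28, pp. 1130–1154, 1980.

[11] A. Ferrante, G. Pandurangan, and K. Park, "On the hardness of optimization in power-law graphs," *Theor. Comput. Sci.*, vol. 393, pp. 220–230, 2008.

[12] T. Bläsius, P. Fischbeck, T. Friedrich, and M. Katzmann, "Solving vertex cover in polynomial time on hyperbolic random graphs," in *Proc. STACS*, 2020; arXiv:1904.12503.

[13] B. Hajek, "Performance of global load balancing by local adjustment," *IEEE Trans. Inf. Theory*, vol. 36, pp. 1398–1414, 1990.

[14] V. Anantharam and J. Salez, "The densest subgraph problem in sparse random graphs," *Ann. Appl. Probab.*, vol. 26, pp. 305–327, 2016.

[15] S. N. Dorogovtsev, A. V. Goltsev, and J. F. F. Mendes, "$k$-core organization of complex networks," *Phys. Rev. Lett.*, vol. 96, 040601, 2006.

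[16] A. C. Thompson, "On certain contraction mappings in a partially ordered vector space," *Proc. Amer. Math. Soc.*, vol. 14, pp. 438–443, 1963.

[17] J.-C. Picard and M. Queyranne, "On the structure of all minimum cuts in a network and applications," *Math. Program. Study*, vol. 13, pp. 8–16, 1980.

[18] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

**Correction to Definition 2.** Condition (S2) should read $\langle|y_r^\pm|\le3\rangle_i\le C_0$, as noted in the proof of Lemma 3. Lemmas 3 and 4 and Theorem 3 assume this form, and Propositions 1 and 2 verify it. Theorem 1 is unaffected.
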